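# Recovering cross-sectional dependence from the multivariate extremal index function

Claude

*Autonomous unpublished manuscript*

The multivariate extremal index function is a ratio of two exponent functions and is usually read as a measure of temporal dependence. We ask when the ratio determines its denominator, the stable tail dependence function. For bivariate stationary sequences, the ratio, known up to a constant factor, does so if and only if the two spectral measures are mutually singular outside one vertex of the simplex. In every dimension, we give sufficient conditions that cover all $M_4$ processes whose two spectral measures have no common atom. For such processes with finitely many coefficients, all positive, finitely many values of the function suffice and the recovery is Lipschitz. In dimension three, the bivariate criterion is neither necessary nor sufficient.

## 1. Introduction

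Extremes of a multivariate time series can be dependent across components and across time. The first kind of dependence is described by the stable tail dependence function. The second is commonly summarized by the multivariate extremal index function of Nandagopalan [9]. Robert [11], who constructed asymptotically normal estimators of this function, presents it as a measure specific to temporal dependence. Independent sequences support this division of roles, since their extremal index function equals one whatever the dependence between the components.

We ask whether the division holds in general: can the extremal index function alone reveal the cross-sectional dependence? It often reveals all of it. In that case no stationary sequence with a different tail dependence has the same extremal index function, or even a proportional one.

To be precise, let $(X_l)_{l\ge1}$ be a strictly stationary sequence in $\mathbb R^d$, $d\ge2$, with distribution function $F$, margins $F_i$ and componentwise maxima $M_n$. Operations on vectors are componentwise, $\|\cdot\|$ is the maximum norm and $e_1,\dots,e_d$ are the unit vectors. Assume that there are thresholds $u_n(\tau)=(u_{n,i}(\tau_i))_{i\le d}$ such that, for $\tau\in(0,\infty)^d$,
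$$n(1-F_i(u_{n,i}(\tau_i)))\to\tau_i,\qquad n(1-F(u_n(\tau)))\to\ell(\tau),\qquad P(M_n\le u_n(\tau))\to e^{-m(\tau)}.$$
We call the sequence *regular* if, in addition, $\tilde G(x)=e^{-\ell(1/x)}$ and $G(x)=e^{-m(1/x)}$ are max-stable distributions with nondegenerate 1-Fréchet margins. This holds under the mixing condition of Hsing [5] when the marginal extremal indices are positive (see Section 1 of [11], where $\ell=-\ln\tilde H$ and $m=-\ln H$). The extremal index function and the marginal extremal indices are
$$\theta(\tau)=\frac{m(\tau)}{\ell(\tau)},\qquad\theta_i=\theta(e_i),$$
all functions being extended by continuity to $[0,\infty)^d\setminus\{0\}$.

**Definition 1.1.** A *competitor* of $(X_l)$ is a regular sequence whose extremal index function is $c\theta$ for some constant $c>0$. The function $\theta$ is *determining* if every competitor has stable tail dependence function $\ell$.

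A determining $\theta$ therefore fixes the copulas of both $\tilde G$ and $G$. No model is imposed on the competitors.

Earlier structural results go in other directions. Smith and Weissman [12] compute $\theta$ for multivariate maxima of moving maxima ($M_4$) processes. Martins and Ferreira [7] relate it to the dependence structure of $G$. Ehlert and Schlather [3] obtain sharp bounds for $\theta$ from the marginal indices, connect it with the extremal coefficient, and show that $\ell$ and $m$ constrain each other. Further bounds are given in [4]. Closest to our question, Viseu et al. [14] characterize independence and total dependence in $G$ through $\theta$, but their criteria involve $\ell$ or assume the same property of $\tilde G$. We know of no earlier work on recovering $\ell$ from $\theta$. An additive analogue is the minimal representation of a piecewise linear function as a difference of convex functions, which is essentially unique in one variable but not in general [13].

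Section 2 introduces the spectral measures and three examples. Section 3 explains what can be computed from $\theta$. The main results are stated in Section 4, illustrated in Section 5 and proved in Section 6. Section 7 describes what remains open.

## 2. The two spectral measures

Let $\mathbb S=\{x\in[0,\infty)^d:\sum_ix_i=1\}$, with interior $\mathbb S^\circ=\mathbb S\cap(0,\infty)^d$ and facets $\mathbb S_i=\{x\in\mathbb S:x_i=0\}$. For a finite signed measure $\sigma$ on $\mathbb S$, put
$$K\sigma(\tau)=\int\|\tau x\|\,\sigma(dx).$$
Every max-stable law with 1-Fréchet margins has a unique spectral measure ([10], Chapter 5). Hence $K$ is injective, and there are unique positive measures $\lambda$ and $\mu$ with
$$\ell=K\lambda,\qquad m=K\mu,\qquad\int x_i\,\lambda(dx)=1,\qquad\int x_i\,\mu(dx)=\theta_i>0.\tag{2.1}$$
Their common part $\lambda\wedge\mu$ is the largest measure below both. It will play the role of the common factor in a fraction.

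The *direction* of a nonzero vector $a\ge0$ is $a/\sum_ia_i$. We write $[a]$ for the mass $\sum_ia_i$ placed at this direction, and $[0]=0$. Thus $K[a](\tau)=\|\tau a\|$.

***Example 2.1.*** Moving maxima. Let $\nu$ be a finite measure, with finite first moments, on *patterns* $(x_1,\dots,x_J)$ of vectors in $[0,\infty)^d$. Set
$$\lambda_\nu=\int\sum_t[x_t]\,d\nu,\qquad\mu_\nu=\int\Big[\bigvee_tx_t\Big]d\nu.$$
Suppose that $\lambda_\nu$ has unit first moments. Let $(\xi_{l,1},\dots,\xi_{l,J})$, $l\in\mathbb Z$, be independent arrays with
$$P(\xi_{l,t}\le1/\tau^{(t)},\ t\le J)=\exp\Big(-\int\max_t\|\tau^{(t)}x_t\|\,d\nu\Big),$$
and put $X_l=\bigvee_t\xi_{l-t,t}$. This sequence is max-stable and $(J-1)$-dependent. We have $-\ln F(1/\tau)=K\lambda_\nu(\tau)$ and $-\ln P(M_n\le n/\tau)=K\mu_\nu(\tau)+O(1/n)$, so it is regular with $\lambda=\lambda_\nu$ and $\mu=\mu_\nu$. Finitely supported $\nu$ give the finite $M_4$ processes of [12].

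***Example 2.2.*** Independent components. If $G$ and $\tilde G$ have independent components, then $\lambda=\sum_i\delta_{e_i}$, $\mu=\sum_i\theta_i\delta_{e_i}$ and
$$\theta(\tau)=\frac{\theta_1\tau_1+\dots+\theta_d\tau_d}{\tau_1+\dots+\tau_d}.\tag{2.2}$$
This is Property 5 in Section 2 of [11], and it covers the squared ARCH example of that paper. Independent univariate moving maxima realize any values $\theta_i\in(0,1]$.

***Example 2.3.*** The bivariate autoregression of [11], Example 2.3, with coefficient vector $\rho$. The formulas given there read $\ell(\tau)=\sum_{k\ge0}m(\rho^k\tau)$. Hence $\lambda\ge\mu$.

## 3. Defining the reconstruction

We extract two kinds of information from $\theta$, one on the interior of the simplex and one on its boundary.

Let $\sigma$ be a positive measure on $\mathbb S$ with positive first moments, and let $Z$ satisfy $P(Z\le1/\tau)=e^{-K\sigma(\tau)}$. Denote by $P_\sigma$ the law of the direction of $Z$, a probability measure on $\mathbb S^\circ$.

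Call a Borel set $E\subset\mathbb S^\circ$ *thin* if the following holds for every $x\in(0,\infty)^d$ and every nonempty proper subset $I$ of $\{1,\dots,d\}$: the direction of $(tx_I,x_{I^c})$ lies in $E$ only for a Lebesgue null set of $t>0$. Countable sets are thin. For $d=2$, thin means Lebesgue null.

**Proposition 3.1.** *(i) The signed measure $\Delta=P_\lambda-P_\mu$ satisfies, for $\tau\in(0,\infty)^d$,*
$$\Delta\{x:\tau_1x_1\ge\tau_ix_i\text{ for all }i\}=-\tau_1\,\partial_1^+\ln\theta(\tau),\tag{3.1}$$
*where $\partial_1^+$ is the right derivative in $\tau_1$. Thus any positive multiple of $\theta$ determines $\Delta$.*

*(ii) If $E$ is thin, then $P_\sigma(E)=\int_E\sigma(dx)/K\sigma(1/x)$.*

Part (i) rests on the expected maximum utility formula of McFadden [8]. The integrand in (ii) is the one in the concurrence formula of Dombry, Ribatet and Stoev ([2], Theorem 2), whose computation we adapt.

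**Proposition 3.2.** *If $\tau_i=0$, then*
$$\lim_{t\to\infty}t\,\big(\theta(\tau+te_i)-\theta_i\big)=\int_{\mathbb S_i}\|\tau x\|\,(\mu-\theta_i\lambda)(dx).$$
*Thus $\theta$ determines the restriction of $\mu-\theta_i\lambda$ to $\mathbb S_i$.*

Both propositions are proved in Appendix A, using only (2.1). By Proposition 3.2, $\theta$ determines both $\lambda$ and $\mu$ on
$$\mathbb S_{\ne}=\bigcup_{i,k:\ \theta_i\ne\theta_k}(\mathbb S_i\cap\mathbb S_k).$$
This set is empty when $d=2$.

Suppose now that $\lambda=\sum_{p=1}^Pw_p[b_p]$, where the $b_p\in(0,\infty)^d$ have distinct directions, none of which is an atom of $\mu$. By Proposition 3.1, these directions are exactly the positive atoms of $\Delta$, and their masses are $q_p=w_p/\ell(1/b_p)$. Therefore
$$w_p=\sum_{k=1}^Pq_p\,\|b_k/b_p\|\,w_k,\qquad p=1,\dots,P.\tag{3.2}$$
The unknown weights form the Perron eigenvector of a positive matrix computed from $\theta$. The condition $\ell(e_1)=1$ fixes their scale.

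## 4. Main results

The reconstruction (3.2) presupposes the form of $\lambda$. The results below show that no other regular sequence is compatible with $\theta$, and they allow much more general measures.

***Condition (S1).*** *For some $j$, the measure $\lambda\wedge\mu$ is concentrated on $\mathbb S_{\ne}\cup\{e_j\}$.*

***Condition (S2).*** *The restriction to $\mathbb S^\circ$ of at least one of $\lambda$ and $\mu$ is concentrated on a thin set.*

***Condition (S3).*** *The support of $\lambda$ consists of $P<\infty$ points of $\mathbb S^\circ$ and is disjoint from the support of $\mu$.*

Condition (S3) implies the other two.

**Theorem 4.1.** *If (S1) and (S2) hold, then $\theta$ is determining.*

In dimension two, thinness is not needed and (S1) is the exact criterion.

**Theorem 4.2.** *Let $d=2$.*

*(i) The function $\theta$ is determining if and only if $\lambda\wedge\mu$ is zero or is concentrated at a single vertex.*

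*(ii) Every competitor has a stable tail dependence function $\ell_*\le\ell$ if and only if $(\lambda\wedge\mu)(\mathbb S^\circ)=0$.*

*When either condition fails, the failure is witnessed by a finitely dependent max-stable competitor.*

Under (S3), the recovery is stable and uses finitely many values of $\theta$.

**Theorem 4.3.** *Suppose that (S3) holds. There are a set $T\subset(0,\infty)^d$ of at most $2^dP$ points and a constant $C$ with the following property. For every regular sequence, with stable tail dependence function $\ell_*$ and extremal index function $\theta_*$, and for every $c>0$,*
$$\sup_{\tau\ne0}\left|\frac{\ell_*(\tau)}{\ell(\tau)}-1\right|\le C\max_{\tau\in T}\left|\frac{\theta_*(\tau)}{c\,\theta(\tau)}-1\right|.$$

***Remark 4.1.*** Suppose that (S3) holds and that an estimator $\hat\theta_n$ has uniform error $O_P(\varepsilon_n)$. Fit any regular model, of any complexity, by matching its extremal index function to $\hat\theta_n$ uniformly within $O_P(\varepsilon_n)$. By Theorem 4.3, the fitted model reproduces $\ell$ at the same rate, although $\ell$ was not a target of the fit.

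***Example 2.1 (continued).*** An $M_4$ process has discrete spectral measures, so $\theta$ is determining whenever they have no common atom.

To see how often this happens, draw the coefficients of $L$ patterns of length $J$ independently from a density on $(0,\infty)$, and then normalize each component. If two components of a pattern peak at different lags, then the maximum of that pattern is almost surely not proportional to any coefficient vector. So (S3) holds almost surely unless all the components of some pattern peak together. Theorem 4.3 therefore applies with probability $(1-J^{1-d})^L$.

Discreteness is not essential. Take $d=2$ and the random pattern $((U,V/10),(U/10,V))$, where $\mathbb EU=\mathbb EV=10/11$ and $U/V$ has a density on $[1/2,2]$. Then $\lambda$ and $\mu$ have densities with disjoint supports, and $\theta$ is determining by Theorem 4.2.

***Example 2.2 (continued).*** Let $d\ge3$ and suppose that the $\theta_i$ are not all equal. The vertex $e_k$ belongs to $\mathbb S_{\ne}$ unless the $\theta_i$, $i\ne k$, coincide, which happens for at most one $k$. So (S1) and (S2) hold, and we obtain a converse to Property 5 of [11].

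**Corollary 4.1.** *Let $d\ge3$. If a regular sequence satisfies (2.2) and its marginal extremal indices are not all equal, then both $G$ and $\tilde G$ have independent components.*

Unlike Proposition 2.1 of [14], this assumes nothing about $\tilde G$. Section 5 shows that the statement is false for $d=2$.

***Example 2.3 (continued).*** Here $\lambda\wedge\mu=\mu$, which is not concentrated at one vertex. Hence $\theta$ is not determining.

The last result shows that neither hypothesis of Theorem 4.1 can simply be removed. It is proved in Appendix B.

**Proposition 4.1.** *(i) Consider a moving maxima sequence. Suppose that, on some nonempty open cone in $(0,\infty)^d$, both $\ell$ and $m$ are of class $C^d$ and their images under $(-1)^{d-1}\partial_1\cdots\partial_d$ are positive. Then $\theta$ is not determining.*

*(ii) For $d=3$, there are two moving maxima sequences with the same extremal index function and different stable tail dependence functions, such that the first has $\lambda\wedge\mu=0$.*

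Part (ii) satisfies (S1) but not (S2). An independent sequence with independent components satisfies (S2) but not (S1), and its function $\theta\equiv1$ is not determining either.

## 5. Numerical illustration

Consider first the function
$$\theta(s,1)=\begin{cases}3/4,&s\le3/8,\\9/(8s+9),&3/8\le s\le9/8,\\8s/(8s+9),&9/8\le s\le9/4,\\2/3,&s\ge9/4.\end{cases}$$
By (3.1), $\Delta\{x_2/x_1\le s\}$ has jumps $1/4$, $-1$ and $1/3$ at the three breakpoints. The positive jumps give $b_1=(8,3)$ and $b_2=(4,9)$. The matrix in (3.2) is
$$\begin{pmatrix}1/4&3/4\\2/3&1/3\end{pmatrix},$$
so $w_1=w_2=1/12$ and
$$\ell(\tau)=\max(2\tau_1/3,\tau_2/4)+\max(\tau_1/3,3\tau_2/4).$$
The $M_4$ process with the single pattern $((2/3,1/4),(1/3,3/4))$ has this $\ell$ and this $\theta$. By Theorem 4.1, every regular sequence with this $\theta$ has tail dependence coefficient $2-\ell(1,1)=7/12$.

In contrast, consider (2.2) with $d=2$, $\theta_1=1/3$ and $\theta_2=1/2$. Identify $(w,1-w)\in\mathbb S$ with $w$, and put
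$$\lambda_*=\tfrac12\delta_0+dw+\tfrac12\delta_1,\qquad\mu_*=\tfrac16\big(2\delta_0+(1+3w)\,dw+\tfrac12\delta_1\big).$$
At $\tau=(1-t,t)$ we have $K\lambda_*=1-t(1-t)/2$ and $K\mu_*/K\lambda_*=(2+t)/6=\theta$. Lemma 6.1(i) below, applied to the image of $\mu_*$ under $z\mapsto(z_1e_1,z_2e_2)$, realizes this pair. The same $\theta$ is thus compatible with tail dependence coefficients $0$ and $1/4$.

## 6. Intermediate results and proofs of Theorems 4.1–4.3

Positive constants $C$ and $C'$ may change from line to line. For a competitor with extremal index function $c\theta$, let $\ell_*=K\lambda_*$ be its stable tail dependence function. Let $m_*=K\mu_*$ be $c^{-1}$ times the exponent function of its maxima. Then $(\lambda_*,\mu_*)$ has the moments in (2.1), and
$$\varphi:=\frac{\ell_*}{\ell}=\frac{m_*}{m}$$
is continuous and scale invariant, with $\varphi(e_i)=1$ for all $i$.

**Proof of Theorem 4.1.** Suppose that $\lambda$ is the measure singled out in (S2). Put $\bar\varphi(x)=\varphi(1/x)$ on $\mathbb S^\circ$ and $\bar\varphi=1$ on the boundary. We first show that
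$$\lambda_*\ge\bar\varphi\,\lambda\quad\text{on }\mathbb S\setminus\{e_j\}.\tag{6.1}$$

By (S1) and (S2), the interior part of $\lambda$ is concentrated on a thin set $E$ with $\mu(E)=0$. Proposition 3.1 gives $P_\mu(E)=0$ and, on $E$,
$$P_{\lambda_*}-P_\lambda=P_{\mu_*}-P_\mu\ge0.$$
This says that $\lambda_*(dx)/\ell_*(1/x)\ge\lambda(dx)/\ell(1/x)$ on $E$, which proves (6.1) on $\mathbb S^\circ$.

By Proposition 3.2, $\mu_*-\mu=\theta_i(\lambda_*-\lambda)$ on $\mathbb S_i$. Hence $\lambda_*=\lambda$ and $\mu_*=\mu$ on $\mathbb S_{\ne}$. On $\mathbb S_i\setminus(\mathbb S_{\ne}\cup\{e_j\})$, the measure $\lambda$ is concentrated on a $\mu$-null set, where $\theta_i(\lambda_*-\lambda)=\mu_*\ge0$. This completes the proof of (6.1).

We now use a minimum principle. The kernel $k(\tau,x)=\|\tau x\|-\tau_jx_j$ is nonnegative and vanishes at $x=e_j$. Moreover, $\ell(\tau)=\tau_j+\int k(\tau,x)\lambda(dx)$, and likewise for $\ell_*$. With $\varphi_0=\min\varphi\le1$, inequality (6.1) gives
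$$(\varphi(\tau)-\varphi_0)\,\ell(\tau)\ge(1-\varphi_0)\tau_j+\int k(\tau,x)\,(\bar\varphi(x)-\varphi_0)\,\lambda(dx).\tag{6.2}$$
Both terms on the right are nonnegative.

Suppose that $\varphi_0<1$. By (6.2), every minimizer of $\varphi$ has $\tau_j=0$. No point of $(0,\infty)^d$ is then a minimizer, so $\bar\varphi>\varphi_0$ everywhere. At a minimizer, $\int k(\tau,x)\lambda(dx)=\ell(\tau)>0$. The right side of (6.2) is thus positive while the left side is zero, a contradiction.

Therefore $\varphi\ge1$, and $\lambda_*\ge\lambda$ outside $e_j$. Since $\int(1-x_j)\,d(\lambda_*-\lambda)=0$, the two measures agree outside $e_j$. They have the same total mass, so they are equal.

If $\mu$ is the measure singled out in (S2), exchange the roles of $\lambda$ and $\mu$, and replace the term $\tau_j$ by $\theta_j\tau_j$. This gives $\mu_*=\mu$, and again $\varphi\equiv1$. □

The next lemma turns pairs of measures into stationary sequences.

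**Lemma 6.1.** *Let $\lambda$ be a positive measure on $\mathbb S$ with unit first moments.*

*(i) If a pattern measure $\nu$ satisfies $\lambda_\nu\le\lambda$ and $\mu_\nu(\mathbb S^\circ)>0$, then some moving maxima sequence has spectral measures $(\lambda,\mu_\nu)$.*

*(ii) Let $a_1,\dots,a_d\ge0$ be vectors with $a_{i,i}=1$ whose directions are atoms of $\lambda$. Let $\mu$ be a finite positive measure with $\mu(\mathbb S^\circ)>0$ such that $z\ge z_ia_i$ for all $i$ and $\mu$-almost all $z$. Then, for all small $c>0$, some moving maxima sequence has spectral measures $(\lambda,c\mu)$.*

**Proof.** (i) Let $\rho=\lambda-\lambda_\nu$, which we may assume nonzero. Choose $b>0$ such that the set $U$ of patterns with $\bigvee_tx_t\ge(b,\dots,b)$ has $\nu(U)>0$. Put $s=\rho(\mathbb S)/\nu(U)$ and choose an integer $q\ge s/b$. Append to each pattern $x$ a total of $q$ copies of $1_U(x)\,sy/q$, where $y$ is independent with law $\rho/\rho(\mathbb S)$. This leaves the maxima unchanged and adds $\rho$ to $\lambda_\nu$.

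(ii) Let $\nu$ be the image of $c\mu$ under $z\mapsto(z_1a_1,\dots,z_da_d)$. Then $\mu_\nu=c\mu$, and $\lambda_\nu=c\sum_i(\int z_i\,d\mu)[a_i]\le\lambda$ for small $c$. Apply (i). □

**Proof of Theorem 4.2.** Identify $(w,1-w)\in\mathbb S$ with $w\in[0,1]$, and view homogeneous functions as functions of $t\in[0,1]$ through $\tau=(1-t,t)$. Write $f'$ for the right derivative, with the conventions $f'(0-)=-f(0)$ and $f'(1)=f(1)$.

If $f=K\sigma$, then $f'(t)=\sigma([0,t])-f(0)$, so that $\sigma=df'$ on $[0,1]$. Conversely, if $f$ is Lipschitz and $f'$ is right-continuous and of bounded variation, then $f=K(df')$, because $\int w\,df'(w)=f(0)$.

*Sufficiency.* Let
$$u=\frac{\ell_*'}{\ell_*}-\frac{\ell'}{\ell}=\frac{m_*'}{m_*}-\frac{m'}{m}.$$
Then $u(0-)=0$, $\ln\varphi(t)=\int_0^tu$ and $\int_0^1u=0$. Differentiating both expressions gives
$$du=\frac{\lambda_*}{\ell_*}-\frac\lambda\ell-\Big(\frac{\ell_*'}{\ell_*}+\frac{\ell'}\ell\Big)u\,dt=\frac{\mu_*}{m_*}-\frac\mu m-\Big(\frac{m_*'}{m_*}+\frac{m'}m\Big)u\,dt.$$
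Let $I$ be an interval on which $\lambda\wedge\mu$ vanishes. Split it into a $\lambda$-null set and a $\mu$-null set, and use the first expression on the former and the second on the latter. We obtain $du=\beta+bu\,dt$ on $I$, where $\beta$ is a positive measure and $b$ is bounded and measurable. Hence $v(t)=u(t)\exp(-\int_0^tb)$ satisfies $dv\ge0$ on $I$.

If $I=(0,1)$, then $\ln\varphi$ is first nonincreasing and then nondecreasing. It vanishes at both ends, so $\varphi\le1$. This proves sufficiency in (ii).

Under the condition in (i), we may take $I=[0,1)$, after exchanging the components if necessary. Then $v(0-)=0$ gives $u\ge0$. Since $\int_0^1u=0$, we get $\varphi\equiv1$.

*Necessity.* Put $\kappa=\lambda\wedge\mu$ and fix $D>2\sup\max(|\ell'|/\ell,|m'|/m)$. We construct a nonzero function $\psi$ with $\psi(0)=\psi(1)=0$ and
$$d\psi'\ge D|\psi'|\,dt-C\kappa.\tag{6.3}$$

Suppose first that $\kappa(W)>0$ for some compact $W\subset(0,1)$. For $w\in W$, let
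$$\psi_w(t)=\min\Big(\frac{e^{Dt}-1}{e^{Dw}-1},\frac{e^{D(1-t)}-1}{e^{D(1-w)}-1}\Big).$$
The measure $d\psi_w'$ consists of $D|\psi_w'|\,dt$, positive atoms at $0$ and $1$, and a negative atom at $w$ whose size is bounded over $W$. Thus $\psi=\int_W\psi_w\,\kappa(dw)$ is positive on $(0,1)$ and satisfies (6.3), even with positive atoms at $0$ and $1$ added to the right side.

Suppose next that $\kappa$ charges both vertices. Then $\psi(t)=\cosh(D(t-\frac12))-\cosh(D/2)$ satisfies (6.3), and $\psi''>D|\psi'|$ on $(0,1)$.

In either case, set $\ell_*=(1+\varepsilon\psi)\ell$ and $m_*=(1+\varepsilon\psi)m$. Then $\ell_*=K\lambda_*$, where
$$\lambda_*=(1+\varepsilon\psi)\lambda+\varepsilon(\ell\,d\psi'+2\ell'\psi'\,dt),$$
and similarly $m_*=K\mu_*$. For small $\varepsilon>0$, (6.3) gives $\lambda_*\ge\lambda/2$ and $\mu_*\ge\mu/2$. In both cases, $\lambda_*$ has unit first moments and charges both vertices, and $\mu_*$ charges $(0,1)$. Lemma 6.1(ii) with $a_i=e_i$ provides a competitor with $\ell_*\ne\ell$. In the first case, $\ell_*>\ell$ on $(0,1)$. □

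**Proof of Theorem 4.3.** Write $\lambda=\sum_{p=1}^P[a_p]$. For $y\in\mathbb S^\circ$, put
$$n_p(y)=\min_i\frac{y_i}{a_{p,i}},\qquad\rho_p(y)=\frac{\|y/a_p\|}{n_p(y)}-1.$$
Choose $\eta\in(0,1)$ so small that the sets $U_p=\{y\in\mathbb S^\circ:\rho_p(y)<\eta\}$ are disjoint and $\mu$-null. Constants below depend on neither $\eta$, $c$ nor the second sequence.

Let $T$ consist of the points $\tau_{p,I}=(1+\eta1_I)/a_p$, $I\subset\{1,\dots,d\}$, and let $\varepsilon$ be the maximum in the statement. Put $\varphi=\ell_*/\ell\le d$ and $m_*=\theta_*\ell_*/c$. Then $|m_*-\varphi m|\le C\varepsilon$ on $T$.

*Step 1: finite differences.* Define $D_pf=\sum_I(-1)^{|I|+1}f(\tau_{p,I})$. With $v=y/a_p$, we have
$$\sum_I(-1)^{|I|}1\{\|\tau_{p,I}y\|\le t\}=\prod_i1\{v_i\le t<(1+\eta)v_i\}.$$
Integrating over $t>0$ and then over $y$ gives, for any finite signed $\sigma$,
$$D_pK\sigma=\int_{U_p}n_p\,(\eta-\rho_p)\,d\sigma.\tag{6.4}$$
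Set
$$w_p=\int_{U_p}n_p\,d\lambda_*,\qquad s_p=\int_{U_p}n_p\rho_p\,d\lambda_*,\qquad s=\sum_ps_p.$$
Then
$$D_p\ell=\eta,\qquad D_p\ell_*=\eta w_p-s_p,\qquad D_pm=0,\qquad D_pm_*\ge0.\tag{6.5}$$

*Step 2: the variation of $\varphi$.* Let $\lambda_0$ be the restriction of $\lambda_*$ to the complement of $\bigcup_pU_p$. Put
$$r=\lambda_0(\mathbb S),\qquad\omega=\max_pw_p-\min_pw_p,\qquad N=\omega+r+s/\eta.$$
Since $n_p(y)a_p\le y\le n_p(y)(1+\rho_p(y))a_p$, we can write
$$\varphi(\tau)=\sum_k\pi_k(\tau)w_k+\frac{K\lambda_0(\tau)}{\ell(\tau)}+e(\tau),\qquad\pi_k(\tau)=\frac{\|\tau a_k\|}{\ell(\tau)},\quad0\le e\le s.\tag{6.6}$$
The $\pi_k$ sum to one. The middle term is at most $r$ everywhere and at least $C'r$ at $1/a_p$.

Between $1/a_p$ and $\tau_{p,I}$, a ratio of nondecreasing homogeneous functions changes by a factor between $(1+\eta)^{-1}$ and $1+\eta$. So (6.6) gives $|\varphi(\tau_{p,I})-\varphi(1/a_p)|\le C\eta N$. For $f=\ell$ and $f=m$, it follows that
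$$D_p(\varphi f)=\varphi(1/a_p)D_pf+f(1/a_p)D_p\varphi+O(\eta^2N).\tag{6.7}$$

*Step 3: a discrete minimum principle.* Taking $f=m$ in (6.7) and using (6.5) gives $D_p\varphi\ge-C(\varepsilon+\eta^2N)$. Taking $f=\ell$ then gives
$$\eta w_p-s_p\ge\eta\,\varphi(1/a_p)-C(\varepsilon+\eta^2N).$$
Let $\Pi$ be the stochastic matrix with positive entries $\pi_k(1/a_p)$. By (6.6),
$$w_p-(\Pi w)_p\ge C'r+s_p/\eta-C(\varepsilon/\eta+\eta N).\tag{6.8}$$
Averaging (6.8) with the stationary distribution of $\Pi$ bounds $r+s/\eta$ by $C(\varepsilon/\eta+\eta N)$. At an index minimizing $w_p$, the left side of (6.8) is at most $-\omega\min_{p,k}\Pi_{pk}$, so the same bound holds for $\omega$. Thus $N\le C(\varepsilon/\eta+\eta N)$.

Fix $\eta$ with $C\eta\le1/2$. Since $N$ is finite, $N\le2C\varepsilon/\eta$. By (6.6), $\sup\varphi-\inf\varphi\le\omega+r+s\le N$. As $\varphi(e_1)=1$, the theorem follows. □

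## 7. Discussion

The way in which clustering varies with the direction of the threshold can encode the whole cross-sectional dependence of extremes. For bivariate sequences, Theorem 4.2 says exactly when it does.

We have not found a necessary and sufficient condition for $d\ge3$. Corollary 4.1 and Proposition 4.1(ii) show that the bivariate criterion fails there in both directions. In particular, our results do not decide the case of $M_4$ processes with a common interior atom when $d\ge3$.

The competitors built in the proof of Theorem 4.2 may require a small constant $c$. We also leave open the corresponding criterion when only competitors with $c=1$ are allowed.

## Appendix A. Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** (i) The variable $\|\tau Z\|/K\sigma(\tau)$ is unit Fréchet, and $\ln\sum_iZ_i$ is integrable. Hence
$$\int\ln\|\tau x\|\,P_\sigma(dx)=\ln K\sigma(\tau)+\text{constant}.$$
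The right derivative of $\ln\|\tau x\|$ with respect to $\ln\tau_1$ is $1\{\tau_1x_1\ge\tau_ix_i\text{ for all }i\}$, and the difference quotients lie in $[0,1]$. Differentiating for $\sigma=\lambda$ and $\sigma=\mu$ and subtracting gives (3.1). Its left side is the distribution function of $(x_i/x_1)_{i\ge2}$ under $\Delta$, which determines $\Delta$.

(ii) Represent $Z$ as the maximum of the vectors $ry$ over a Poisson process with intensity $r^{-2}dr\,\sigma(dy)$. Almost surely, exactly one point attains $Z_1$. Let $\hat E$ be the cone generated by $E$. The Mecke equation ([6], Theorem 4.1) gives
$$P_\sigma(E)=\mathbb E\int\!\!\int_0^\infty1\{ry_1>Z_1,\ ry\vee Z\in\hat E\}\,r^{-2}dr\,\sigma(dy).$$
Split the inner integral according to $I=\{i:ry_i>Z_i\}$. If $I$ is proper, then $ry\vee Z=(ry_I,Z_{I^c})$, and thinness makes the contribution zero. What remains is
$$\int_E\int_0^\infty e^{-K\sigma(1/y)/r}\,r^{-2}dr\,\sigma(dy)=\int_E\frac{\sigma(dy)}{K\sigma(1/y)}.\qquad\square$$

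**Proof of Proposition 3.2.** The measure $\sigma=\mu-\theta_i\lambda$ satisfies $\int x_i\,d\sigma=0$. By dominated convergence,
$$(m-\theta_i\ell)(\tau+te_i)=\int(\|\tau x\|-tx_i)^+\sigma(dx)\to\int_{\mathbb S_i}\|\tau x\|\,\sigma(dx).$$
Since $\ell(\tau+te_i)/t\to1$, the limit formula follows. The last integral does not depend on $\tau_i$, so the injectivity of $K$ gives the second claim. □

## Appendix B. Proof of Proposition 4.1

Let $Q_\sigma$ be the image of $r^{-2}dr\,\sigma(dx)$ under $(r,x)\mapsto1/(rx)$. Then $K\sigma(\tau)=Q_\sigma\{s:s_i<\tau_i\text{ for some }i\}$. By inclusion–exclusion, $Q_\sigma$ has density $(-1)^{d-1}\partial_1\cdots\partial_dK\sigma$ wherever $K\sigma$ is of class $C^d$ (compare [1]).

**Lemma B.1.** *Let $f$ be of class $C^d$ and homogeneous of degree one on $(0,\infty)^d$. Suppose that it vanishes when $\max_i\tau_i/\min_i\tau_i$ is large. Then $f=K\sigma$ for a finite signed measure $\sigma$, concentrated on $\mathbb S^\circ$.*

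**Proof.** The density $(-1)^{d-1}\partial_1\cdots\partial_df$ is homogeneous of degree $1-d$. In polar coordinates, it therefore defines a measure $Q_\sigma$ with $\sigma$ as stated. By inclusion–exclusion,
$$K\sigma(\tau)=\sum_{I\ne\emptyset}(-1)^{|I|-1}Q_\sigma\{s_I<\tau_I\}.$$
For proper $I$, integrating first over a coordinate outside $I$ gives zero. The remaining term is $f(\tau)$. □

**Proof of (i).** Take a nonzero, smooth, scale invariant function $\psi$ whose support has a compact set of directions inside the given cone. By Lemma B.1 and a comparison of densities, $\psi\ell=K\sigma_1$ and $\psi m=K\sigma_2$, with $|\sigma_1|\le C\lambda$ and $|\sigma_2|\le C\mu$. For small $\varepsilon>0$, we thus have $\lambda_*=\lambda+\varepsilon\sigma_1\ge\lambda/2$, and $\mu_*=\mu+\varepsilon\sigma_2$ lies between $\mu/2$ and $2\mu$. The first moments are unchanged.

Reweight the pattern measure by $\frac14\,d\mu_*/d\mu$, evaluated at the direction of $\bigvee_tx_t$. The resulting measure $\nu_*$ has $\mu_{\nu_*}=\mu_*/4$ and $\lambda_{\nu_*}\le\lambda/2\le\lambda_*$. Lemma 6.1(i) gives a competitor with $c=1/4$ and $\ell_*=(1+\varepsilon\psi)\ell$. □

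**Proof of (ii).** Fix $R>3e^{18}$ and let
$$\mathcal K=\{z\in(0,\infty)^3:z_i\le Rz_k\text{ for all }i,k\}.$$
This cone is closed under componentwise maxima. Let $a_1,a_2,a_3$ be the cyclic shifts of $(1,1/R,1/R)$, with $a_{i,i}=1$, and put $\ell_0(\tau)=\sum_i\|\tau a_i\|$. Let $\mathcal B$ be the Banach space of functions $f=K\sigma_f$, where $\sigma_f$ is a finite signed measure on $\mathcal K\cap\mathbb S$, normed by the total variation of $\sigma_f$.

*Step 1: the map $(f,g)\mapsto fg/\ell_0$ is bounded from $\mathcal B\times\mathcal B$ to $\mathcal B$.* For $x,y\in\mathcal K\cap\mathbb S$, the entries of
$$u=(\|\tau x\|,\|\tau y\|,\|\tau a_1\|,\|\tau a_2\|,\|\tau a_3\|)$$
have ratios at most $3R$. Apply Lemma B.1 in dimension five, after a smooth cutoff. It gives a fixed finite signed measure $\vartheta$ such that, for all such $u$,
$$\frac{u_1u_2}{u_3+u_4+u_5}=\int\max_ku_kv_k\,\vartheta(dv)=\int\|\tau(v_1x\vee v_2y\vee v_3a_1\vee v_4a_2\vee v_5a_3)\|\,\vartheta(dv).$$
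The vector in parentheses is bounded and belongs to $\mathcal K$. Integrating with respect to $\sigma_f(dx)\sigma_g(dy)$ proves the claim.

*Step 2: construction.* Let $z(s)=(1,2,s)$ for $3\le s\le R$. With sums taken over the three cyclic shifts of $z(s)$, define
$$g(\tau)=\sum_{\rm cyc}\int_3^R\|\tau z(s)\|\,ds,\qquad h(\tau)=\sum_{\rm cyc}\Big(2\|\tau z(3)\|-\int_3^R\|\tau z(s)\|\frac{ds}{s^2}\Big).$$
Note that $h(\tau)\le(18-\ln(R/3))\|\tau\|<0$.

Put $\ell=\ell_0+\varepsilon g$. Its measure $\lambda$ is concentrated on the set $E$ formed by the directions of the $a_i$ and of the three segments. By Step 1 and a geometric series, the operator $\Psi f=fh/\ell$ is bounded on $\mathcal B$, uniformly for small $\varepsilon>0$.

Let $\mu_0=[(1,1,1)]$, and let $\mu_{n+1}$ be the restriction of $|\sigma_{\Psi K\mu_n}|$ to the complement of $E$. Put
$$\mu=\sum_{n\ge0}\varepsilon^n\mu_n,\qquad m=K\mu,\qquad\sigma=\sigma_{\Psi m}.$$
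For small $\varepsilon$, the series converges and $\mu-\mu_0$ has mass $O(\varepsilon)$. We have $\mu(E)=0$, so $\lambda\wedge\mu=0$. Outside $E$,
$$\varepsilon|\sigma|\le\sum_n\varepsilon^{n+1}\mu_{n+1}\le\mu.\tag{B.1}$$

*Step 3: $\sigma\ge0$ on $E$.* We begin with atoms. Let $D$ be the difference operator in (6.4), with $a_p$ replaced by $x\in E$. For $f\in\mathcal B$, we have $Df/\eta\to\sigma_f(\{x\})$ as $\eta\to0$. Since $m$, $h$ and $\ell$ are Lipschitz, a first-order Taylor expansion of $mh/\ell$ in these three quantities gives
$$\sigma(\{x\})=\frac m\ell\,\sigma_h(\{x\})+\frac h\ell\,\mu(\{x\})-\frac{mh}{\ell^2}\,\lambda(\{x\}),$$
with the coefficients evaluated at $1/x$. This is nonnegative, because $\sigma_h$ has no negative atom, $\mu(\{x\})=0$ and $h<0$.

By symmetry, it remains to treat the open segment $\{z(s):3<s<R\}$. For $f\in\mathcal B$, let
$$\Gamma_f(s)=\int y_1\,1\{y_2=2y_1,\ y_3\le sy_1\}\,\sigma_f(dy).$$
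At $\tau(s)=(1,1/2,1/s)$, the right and left derivatives of $\|\tau y\|$ in $\tau_1$ differ by $y_11\{y_1=\max(y_2/2,y_3/s)\}$. So, for all but countably many $s$, the corresponding difference for $f$ is $\Gamma_f(s)$. The chain rule and right-continuity now give, for all $s\in[3,R)$,
$$\Gamma_{\Psi m}=\frac m\ell\,\Gamma_h+\frac h\ell\,\Gamma_m-\frac{mh}{\ell^2}\,\Gamma_\ell,$$
with the coefficients evaluated at $\tau(s)$.

On this interval, $\Gamma_h=5/3+1/s$ and $\Gamma_\ell=\varepsilon(s-3)$, while $\Gamma_m$ is a constant of order $\varepsilon$. Also, $m(\tau(s))=1+O(\varepsilon)$ and $\ell(\tau(s))=3/2+1/s+O(\varepsilon)$ in the Lipschitz norm on $[3,R]$. In that norm, therefore,
$$\Gamma_{\Psi m}(s)=\frac{5/3+1/s}{3/2+1/s}+O(\varepsilon).$$
The derivative of the main term is bounded below by a positive constant. For small $\varepsilon$, the function $\Gamma_{\Psi m}$ is thus increasing, and $\sigma\ge0$ on the segment.

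*Step 4: conclusion.* Put $\ell_*=\ell+\varepsilon h$ and $m_*=m+\varepsilon\Psi m$, so that $m_*/\ell_*=m/\ell$. The measure of $\ell_*$ is positive because $s^{-2}<1$. The measure of $m_*$ is positive by (B.1) and Step 3. The function $\ell_*$ is not proportional to $\ell$, since its measure has an atom at the direction of $z(3)$.

All four functions are invariant under cyclic shifts. Dividing $(\ell,m)$ by $\ell(e_1)$ and $(\ell_*,m_*)$ by $\ell_*(e_1)$ therefore gives the measures of both $\ell$ and $\ell_*$ unit first moments. Both measures have atoms at the directions of the $a_i$, and every $z\in\mathcal K$ satisfies $z\ge z_ia_i$. Lemma 6.1(ii), applied to the two pairs with the same small $c$, yields the required sequences. □
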